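\documentclass[12pt]{article}
\usepackage{amssymb,mathtools,amsthm}
\usepackage{geometry}
\usepackage{parskip}
\usepackage{hyperref}

\let\leq\leqslant
\let\geq\geqslant
\let\epsilon\varepsilon
\let\phi\varphi
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem*{main}{Main Theorem}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\title{Uniform approximation below the covering bound\\
using Random Vector Functional Link networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Random Vector Functional Link (RVFL) network has one hidden layer, which is drawn at random and never trained. We ask how fast its width must grow with the dimension $m$ if it is to approximate $\ell$-Lipschitz functions on a ball of radius $R$ with uniform error $\epsilon$. Covering the ball by cells of radius $\epsilon/\ell$ takes at least $(\ell R/\epsilon)^m$ cells. We prove that exponentially fewer ReLU nodes with Gaussian inner weights suffice, for all targets at once: the width can be taken to be $(\kappa\ell R/\epsilon)^m$ for any $\kappa>\sqrt{e/2\pi}=0.6577\ldots$, if $\epsilon/\ell R$ is small and $m$ is large. This constant is the exponential rate of the Cohn--Elkies bound for sphere packings, and any smaller one would improve that bound exponentially. If the outer weights depend linearly on the target, as they do for least squares, the optimal constant is exactly $1$. It follows that in high dimension the Kolmogorov widths of the Lipschitz class are strictly smaller than its linear widths. The proof combines duality with a transport plan built from noncommuting Gaussian kernels.
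\end{abstract}

\section{Introduction}

Let $\rho(z)=\max(z,0)$. We consider networks
\begin{equation}\label{eq:net}
N_n(x)=\zeta+\sum_{j=1}^n a_j\rho(\langle w_j,x\rangle+b_j),\qquad x\in\R^m,
\end{equation}
with independent Gaussian inner weights $w_j$ and uniform biases $b_j$. Only the outer weights $\zeta,a_1,\ldots,a_n$ are fitted to the target. Such a network is called an RVFL of width $n$.

Salanevich and Schavemaker \cite{ss} gave a width, explicit in the dimension, at which an RVFL approximates a given $\ell$-Lipschitz function on a convex body $K$ with uniform error $\epsilon$. For a ball of radius $R$, the $m$th root of their width tends to $64e(\ell R/\epsilon)^2$ as $m\to\infty$. Exponential growth is unavoidable, so the question is what the base of the exponential should be.

There is a natural benchmark. One can cover $K$ by balls of radius $\epsilon/\ell$ and spend one basis function on each. When $K$ is a ball this takes at least $(\ell R/\epsilon)^m$ functions, a number that we call the \emph{covering bound}. One might expect a random layer of nonlocal functions to approach this bound at best. In fact it does exponentially better. Here is our result for a ball; \S\ref{sec:main} treats arbitrary compact sets.

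\begin{main}[for a ball]
For every $\kappa>\sqrt{e/2\pi}$ there are $C,c,m_0>0$ such that the following holds. Let $m\geq m_0$, $\epsilon\geq e^{-cm}\ell R$ and
\[
n\geq\kappa^m(\ell R/\epsilon+C)^m.
\]
Draw $w_j$ from $N(0,\sigma^2I_m)$ and $b_j$ uniformly from $[-\sigma R\sqrt m,\sigma R\sqrt m]$. With probability at least $1-\exp(-e^{cm})$, every $\ell$-Lipschitz function on $\{|x|\leq R\}$ is within uniform distance $\epsilon$ of a network \eqref{eq:net}.
\end{main}

Three further results accompany it. First, the gain depends on how the network is trained. The best uniform fit solves a linear program, but it is not a linear function of the target. Least squares and ridge regression, with training inputs and penalty chosen independently of the target, are linear. Theorem~\ref{thm:linear} shows that no linear rule beats the covering bound by more than a polynomial factor, and that some linear rule attains its base as $\epsilon\downarrow0$. For small fixed $\epsilon/\ell R$ and large $m$, linear training thus needs more than $1.5^m$ times as many nodes as the best fit.

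Second, any constant $\kappa$ for which the Main Theorem holds bounds the density of sphere packings in $\R^m$ by $(\kappa+o(1))^m$ (Theorem~\ref{thm:packing}). The linear programming bound of Cohn and Elkies \cite{ce} was shown in \cite{openai} to equal $(\sqrt{e/2\pi}+o(1))^m$. Hence no choice of activation function or weight distribution can lower our constant without improving on that bound exponentially. We do not claim that our constant is optimal. The optimal one lies in $[1/2,\sqrt{e/2\pi}]$.

Third, Theorem~\ref{thm:widths} separates the Kolmogorov and linear widths of the Lipschitz class in every large fixed dimension. On an interval these widths coincide \cite{pinkus}.

Apart from \cite{ss}, the nearest results on random networks are \cite{needell} and \cite{hsu}, both in the $L_2$ norm. The upper and lower bounds of Hsu et al.\ \cite{hsu} determine the logarithm of the width up to a constant factor. In fixed dimension, Liu, Mao and Xu \cite{lmx} obtain optimal $L_2$ orders for networks with fixed inner parameters, and Yang and Zhou \cite{yz} obtain the uniform order $n^{-1/m}$ with trained ones. Their constants depend on $m$, so they leave the base open. We know of no earlier family of linear spaces, neural or otherwise, shown to beat the covering bound.

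Our main tools come from coding theory. Alrabiah and Guruswami \cite{ag} bound the size of a binary code by encoding its words as quantum states and decoding them with the pretty good measurement \cite{hw}. We borrow that idea. Gaussian states with many modes are used for spherical codes by Salmon \cite[\S5]{salmon}, and our interlacing Chebyshev spectra are modelled on \cite[Ch.~2]{openai}. We claim no novelty for these states or for the constant. A bound on codes does not by itself give an approximation theorem, because the obstruction to approximation is a signed measure whose atoms need not be separated. The new step is Proposition~\ref{prop:smoothing}, which handles every such measure with no loss in the exponent.

The main line of the argument is in \S\ref{sec:main}. The appendix proves the lemmas and the three accompanying theorems. No background in quantum information is assumed.

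\subsection*{Conventions}

\begin{itemize}
\item $\kappa_0=\sqrt{e/2\pi}$ and $r=\epsilon/\ell$, where $\epsilon,\ell>0$.
\item $B$ is the closed unit ball of $\R^m$. Bars denote Lebesgue measure or Euclidean norm, and $V_m=|B|\leq(2\pi e/m)^{m/2}$.
\item $K$ is a nonempty compact subset of $RB$, and $\|f\|_K=\max_K|f|$.
\item A measure $\mu$ has total variation norm $\|\mu\|$ and Fourier transform $\hat\mu(\xi)=\int e^{-\ii\langle\xi,x\rangle}d\mu(x)$.
\item $J[a]=a^{\top}Ja$ for a symmetric matrix $J$.
\item For operators, $\|\cdot\|_1$ and $\|\cdot\|_2$ are the trace and Hilbert--Schmidt norms.
\item A \emph{state} is a positive semidefinite operator $\Gamma$ of trace one. The \emph{law in $\Gamma$} of a commuting tuple $A$ of self-adjoint operators is the probability measure $E\mapsto\tr(\Gamma\one_E(A))$.
\item $C_0$ is an absolute constant that may change from line to line.
\end{itemize}

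\section{Bird's-eye overview}

Smoothing the target and sampling an integral representation is a linear procedure, so by Theorem~\ref{thm:linear} it cannot prove our result. We argue by duality, in four steps.

First, if a $1$-Lipschitz $f$ cannot be approximated within $r$, then some signed measure $\mu$ of norm one annihilates all nodes and has $\int f\,d\mu>r$.

Second, a measure that annihilates $n$ random nodes has a small Fourier transform. Up to subordinate factors, the spherical averages of $|\hat\mu|^2$ are at most $1/n$.

Third, we construct random points $X,Y$, each of law $|\mu|$, whose mean square distance is slightly below $(2r)^2$. A classical way to do this is to add Gaussian noise to $X$ and draw $Y$ from the posterior. We replace the noise density by a Gaussian state. This extra freedom is what leads to $\kappa_0$.

Fourth, we deduce from the smallness of $\hat\mu$ that the signs of $\mu$ at $X$ and $Y$ are almost uncorrelated, even after weighting by $|X-Y|^2$. The pair then transports the positive part of $\mu$, of mass $1/2$, essentially onto the negative part over a distance below $2r$. This forces $\int f\,d\mu\leq r$.

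\section{Main result and proof}\label{sec:main}

\begin{defn}
A \emph{standard layer} of width $n$ consists of independent $w_j\sim N(0,\sigma^2I_m)$ and $b_j\sim\mathrm{Unif}[-\sigma R\sqrt m,\sigma R\sqrt m]$, $1\leq j\leq n$, where $\sigma>0$.
\end{defn}

This is the layer of \cite{ss}, with $\sigma$ denoting the standard deviation. Since $\rho$ is homogeneous, we may and do take $\sigma=m^{-1/2}$. We write $(w,b)$ for a generic node, so that $b$ is uniform on $[-R,R]$.

\begin{defn}
For $a\geq0$ put $\V_a=|K+arB|/|rB|$.
\end{defn}

Thus $\V_0$ is the covering bound, and $\V_a=(R/r+a)^m$ when $K=RB$. The quantity $d(K)$ of \cite{ss} is $\log_2\V_1$ with $r$ equal to the circumradius.

\begin{main}
For every $\kappa>\kappa_0$ there are $C,c,m_0>0$, depending only on $\kappa$, such that the following holds. Let $m\geq m_0$, let $K\subset RB$ be compact, and suppose that $r=\epsilon/\ell\geq e^{-cm}R$ and
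\[
n\geq\kappa^m\,\frac{|K+CrB|}{|rB|}.
\]
With probability at least $1-\exp(-e^{cm})$, a standard layer of width $n$ admits, for every $\ell$-Lipschitz $f:K\to\R$, outer weights with $\|f-N_n\|_K\leq\epsilon$.
\end{main}

The next theorem asks less of a linear rule, which only has to succeed for each target separately.

\begin{theorem}\label{thm:linear}
Call a random linear map $\mathcal T$ from the Lipschitz functions on $K$ to $C(K)$ \emph{accurate} if $\P\{\|f-\mathcal Tf\|_K>\epsilon\}\leq1/10$ for each $\ell$-Lipschitz $f$.
\begin{enumerate}
\item[(a)] If an accurate map has rank at most $N$, then $N\geq\V_0/(C_0m^5)$.
\item[(b)] Let $K$ be convex, $m\geq6$, $r\leq R$ and $n\geq C_0(mR/r)^6\V_1$. Then the outer weights for a standard layer can be chosen linearly in $f$ so that $f\mapsto N_n$ is accurate.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:packing}
Let $\Delta_m\geq2^{-m}$ be the optimal sphere packing density in $\R^m$. If every $\ell$-Lipschitz function is within $\epsilon$ of an $N$-dimensional subspace of $C(K)$, then $N\geq\Delta_m\V_0$.
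\end{theorem}

Let $d_n$ and $\lambda_n$ be the Kolmogorov and linear $n$-widths of the $1$-Lipschitz functions in $C(K)$. These are the infima of the worst-case error over $n$-dimensional subspaces and over linear maps of rank at most $n$, respectively.

\begin{theorem}\label{thm:widths}
Let $\kappa>\kappa_0$ and let $m$ be large in terms of $\kappa$. If $|K|>0$ and $r_n=(|K|/nV_m)^{1/m}$, then
\[
\limsup_{n\to\infty}\frac{d_n}{r_n}\leq\kappa,\qquad
\inf_n\frac{\lambda_n}{r_n}\geq(C_0m^5)^{-1/m}=1-O\Bigl(\frac{\ln m}{m}\Bigr).
\]
\end{theorem}

\subsection{Proof of the Main Theorem}

We begin with the two facts about the network that we need. The first writes Fourier integrals as networks of infinite width. As in \cite{ss}, it rests on $\rho''=\delta_0$.

\begin{lem}\label{lem:rep}
Let $\Lambda$ be a rotation invariant positive measure on $\R^m$ with $I_\Lambda=\int(1+R|\xi|)^4d\Lambda<\infty$. To each $h\in L_2(\Lambda)$ one can assign, linearly, a function $G(w,b)$ that vanishes for $|w|>1$ and satisfies
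\begin{gather*}
\int h(\xi)e^{\ii\langle\xi,x\rangle}d\Lambda(\xi)=\E\bigl(G(w,b)\rho(\langle w,x\rangle+b)\bigr)\quad(x\in RB),\\
\E|G|^2\leq C_0R^{-2}I_\Lambda\int|h|^2d\Lambda.
\end{gather*}
\end{lem}

Let $A_\mu(t)$ be the average of $|\hat\mu|^2$ over the sphere $\{|\xi|=t\}$.

\begin{lem}\label{lem:sample}
Let $n\geq3$ and $0<\delta<1$. With probability at least $1-\delta$, every real measure $\mu$ on $RB$ with $\|\mu\|=1$ and $\int\rho(\langle w_j,x\rangle+b_j)\,d\mu(x)=0$ for all $j\leq n$ satisfies
\[
A_\mu(t)\leq C_0(1+Rt)^4\,\frac{m\ln^3n+\ln(1/\delta)}{n}\qquad(t\geq0).
\]
\end{lem}

The rest of the proof concerns measures alone. Its goal is the following inequality.

\begin{prop}\label{prop:smoothing}
For every $\kappa>\kappa_0$ there are $C,c,m_0>0$ with the following property. Let $m\geq m_0$ and $e^{-cm}R\leq r\leq R$. Let $\mu$ be a finitely supported real measure on $K$ with $\|\mu\|=1$, $\mu(K)=0$ and
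\[
A_\mu(t)\leq\frac{1}{\kappa^m\V_C}\qquad(0\leq t\leq Cm/r).
\]
Then $\int f\,d\mu\leq r$ for every $1$-Lipschitz $f:K\to\R$.
\end{prop}

To prove it we introduce Gaussian states. On $L_2(\R^k)$, with variables $p_0,\ldots,p_{k-1}$, let $P_l$ be multiplication by $p_l$ and let $Q_l=\ii\,\partial/\partial p_l$. For a real symmetric matrix $J$ with $J-I$ positive definite, let $\gamma_J$ be the operator with kernel
\[
\gamma_J(p,p')=\pi^{-k/2}\exp\bigl(-\tfrac14|p+p'|^2-\tfrac14J[p-p']\bigr).
\]
If $k=1$ and $J=z$, Mehler's formula says that $\gamma_J$ has an orthonormal basis of eigenfunctions, namely dilated Hermite functions, with eigenvalues $(1-u)u^j$, $j\geq0$, where $u=(\sqrt z-1)/(\sqrt z+1)$. This geometric distribution has entropy
\[
S(z)=\frac{\sqrt z+1}{2}\ln\frac{\sqrt z+1}{2}-\frac{\sqrt z-1}{2}\ln\frac{\sqrt z-1}{2}.
\]
In general a rotation turns $\gamma_J$ into a tensor product of such operators. So $\gamma_J$ is an injective state, and the entropy $S(J)$ of its eigenvalues is the sum of $S(z)$ over the eigenvalues $z$ of $J$.

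Three more properties can be read off the kernel. The law of $P$ in $\gamma_J$ is $N(0,I/2)$. The law of $Q$ is $N(0,J/2)$, since its characteristic function is $\int\gamma_J(p-a,p)\,dp=e^{-J[a]/4}$. The partial trace over $p_0$ is $\gamma_{J'}$, where $J'$ is $J$ with row and column $0$ deleted.

Call $J$ \emph{admissible} if moreover $k\geq2$, $J'=\diag(z_1,\ldots,z_{k-1})$, and
\[
v:=J_{00}-\frac12-\sum_{l=1}^{k-1}\frac{J_{0l}^2}{\sqrt{z_l(z_l-1)}}>0.
\]
For such a matrix put
\[
\kappa(J)=\frac e4\sqrt{2v}\,\exp\bigl(S(J')-S(J)\bigr).
\]

\begin{lem}\label{lem:J}
For every $\kappa>\kappa_0$ there is an admissible $J$ with $\kappa(J)<\kappa$.
\end{lem}

Fix an admissible $J$, independent of $m$. On $L_2(\R^k)^{\otimes m}$, with variables $p_{i,l}$ for $1\leq i\leq m$ and $0\leq l<k$, put $\Gamma=\gamma_J^{\otimes m}$. For $x\in\R^m$ let $U_x$ be multiplication by $\exp(-\ii\sum_ix_ip_{i,0})$, and let $\Gamma_x=U_x\Gamma U_x^*$. We have $U_x^*Q_{i,0}U_x=Q_{i,0}+x_i$, while all the other $Q_{i,l}$ and all $P_{i,l}$ commute with $U_x$. For a finitely supported complex measure $\lambda$, write $\Gamma(\lambda)=\int\Gamma_x\,d\lambda(x)$.

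\begin{lem}\label{lem:coupling}
For every finitely supported probability measure $\nu$ on $\R^m$ there is an exchangeable pair $(X,Y)$ with marginals $\nu$ such that
\[
\E|X-Y|^2\leq mv\qquad\text{and}\qquad
\bigl|\E\,h(X)g(Y)\bigr|\leq\|\Gamma(h\nu)\|_1\max|g|
\]
for all complex functions $g,h$ on the support of $\nu$.
\end{lem}

The trace norm here is controlled by the Fourier transform.

\begin{lem}\label{lem:trace}
Let $0<\eta<1$ and $\Omega=(1+\eta)\sqrt{m/2}$. There are $c_1=c_1(J,\eta)>0$ and a positive measure $\Lambda$ on $2\Omega B$ of mass at most one, both independent of $K$, such that
\[
\|\Gamma(\lambda)\|_1\leq\Bigl(D\int|\hat\lambda|^2d\Lambda\Bigr)^{1/2}+5e^{-c_1m}
\]
for every finitely supported complex measure $\lambda$ on $K$ with $\|\lambda\|\leq1$. Here
\[
D=(2\pi)^{-m}\,\bigl|K+\sqrt{mJ_{00}}\,B\bigr|\,|\Omega B|\,e^{m(S(J')-S(J)+2\eta)}.
\]
\end{lem}

\begin{proof}[Proof of Proposition~\ref{prop:smoothing}]
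By Lemma~\ref{lem:J} we can choose $J$ and $\eta\in(0,1)$ with $e^{4\eta}\kappa(J)<\kappa$. The statement is invariant under dilations, so we assume that
\[
2r=(1+\eta)q,\qquad\text{where }q=\sqrt{mv}.
\]
Take $C=\max\{2\sqrt{J_{00}/v},\,2\sqrt{2v}+1\}$. Then $\sqrt{mJ_{00}}\leq Cr$. Also
\[
(2\pi)^{-m}|\Omega B|\,|rB|\leq(e\Omega r/m)^m=\Bigl((1+\eta)^2\,\frac e4\sqrt{2v}\Bigr)^m,
\]
so that
\begin{equation}\label{eq:D}
D\leq\bigl(e^{4\eta}\kappa(J)\bigr)^m\V_C.
\end{equation}

Put $\beta=\sqrt\eta/R$ and $\xi_0=0$. For $1\leq i\leq m$ let $\xi_i$ be $\beta$ times the $i$th coordinate vector. Since $2\Omega+\beta\leq Cm/r$, the average over orthogonal matrices $O$ of
\[
\sum_{i=0}^m\int|\hat\mu(O(\xi-\xi_i))|^2d\Lambda(\xi)
\]
is at most $(m+1)/(\kappa^m\V_C)$. After an orthogonal transformation of $K$, $\mu$ and $f$, which does not change $D$, we may assume that this bound holds for $O=I$.

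Write $\mu=s\nu$, with $\nu=|\mu|$ and $s=\pm1$, and take $(X,Y)$ from Lemma~\ref{lem:coupling}. Apply Lemma~\ref{lem:trace} to $e^{\ii\langle\xi_i,x\rangle}d\mu(x)$ and use \eqref{eq:D}. For $0\leq i\leq m$ this gives
\begin{equation}\label{eq:decor}
\bigl|\E\,s(X)e^{\ii\langle\xi_i,X\rangle}g(Y)\bigr|\leq\tau\max|g|,
\end{equation}
where
\[
\tau=\sqrt{m+1}\,\bigl(e^{4\eta}\kappa(J)/\kappa\bigr)^{m/2}+5e^{-c_1m}.
\]
There is $c=c(\kappa)>0$ such that $\tau\leq e^{-3cm}$ for all large $m$.

Let $\chi=s(X)s(Y)$. By \eqref{eq:decor}, $|\E\chi|\leq\tau$ and $|\E\chi\cos(\beta(X_i-Y_i))|\leq\tau$. For $z\in\R^m$, Taylor's formula gives
\[
\Bigl||z|^2-\frac{2}{\beta^2}\sum_{i=1}^m(1-\cos\beta z_i)\Bigr|\leq\frac{\beta^2|z|^4}{12}.
\]
Since $\E|X-Y|^4\leq4R^2q^2$, it follows that
\begin{equation}\label{eq:weighted}
\bigl|\E\,\chi|X-Y|^2\bigr|\leq\frac{4m\tau R^2}{\eta}+\frac{\eta q^2}{3}.
\end{equation}

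As $\mu(K)=0$, we may subtract a constant from $f$ and assume $\|f\|_K\leq R$. Note that $|s(X)-s(Y)|=1-\chi$. Exchangeability, \eqref{eq:decor} and \eqref{eq:weighted} now give
\begin{align*}
2\int f\,d\mu
&=\E\bigl(f(X)-f(Y)\bigr)\bigl(s(X)-s(Y)\bigr)+2\,\E\,s(X)f(Y)\\
&\leq\E\Bigl(\frac{|X-Y|^2+q^2}{2q}\,(1-\chi)\Bigr)+2R\tau\\
&\leq q\Bigl(1+\frac\eta6+\frac\tau2+\frac{2m\tau R^2}{\eta q^2}+\frac{2R\tau}{q}\Bigr).
\end{align*}
We have $R/q\leq R/r\leq e^{cm}$, so the three terms containing $\tau$ tend to zero uniformly as $m\to\infty$. For large $m$ the last line is at most $(1+\eta)q=2r$.
\end{proof}

\begin{proof}[Proof of the Main Theorem]
We may take $\ell=1$. We may also take $r\leq R$, since otherwise a constant network suffices. Fix $\kappa'\in(\kappa_0,\kappa)$ and take $C,c$ from Proposition~\ref{prop:smoothing} for $\kappa'$. The proposition remains true if $C$ is increased or $c$ is decreased, so we assume $C\geq2$ and $e^{6c}\leq\kappa/\kappa'$.

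Extra nodes can be given zero weight, so let $n=\lceil\kappa^m\V_C\rceil$. Since $2^m\leq\V_C\leq(e^{cm}+C)^m$, we have $n\geq3$ for large $m$, and $\ln n=O(m^2)$. Work on the event of Lemma~\ref{lem:sample} with $\delta=\exp(-e^{cm})$. For large $m$ and $t\leq Cm/r$, every measure as in that lemma satisfies
\[
A_\mu(t)\leq C_0(1+Cme^{cm})^4\,\frac{O(m^7)+e^{cm}}{\kappa^m\V_C}
\leq\frac{1}{(\kappa')^m\V_C}.
\]

Suppose that a $1$-Lipschitz $f$ is at distance more than $r$ from the span of the functions $g_0=1$ and $g_j=\rho(\langle w_j,\cdot\rangle+b_j)$. By the Hahn--Banach and Riesz theorems, some real measure $\mu$ on $K$ of norm one annihilates every $g_j$ and has $\int f\,d\mu>r$. The vector $\int(f,g_0,\ldots,g_n)\,d\mu$ lies in the convex hull of the compact set $\{\pm(f,g_0,\ldots,g_n)(x):x\in K\}$. So we may replace $\mu$ by a finitely supported measure of norm at most one with the same integrals, and then rescale it to norm one. This contradicts Proposition~\ref{prop:smoothing}. Hence the distance is at most $r$, and it is attained because the span has finite dimension.
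\end{proof}

\appendix

\section{Proofs of the lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:rep}]
For $\phi\in C^2[-R,R]$ and $|z|\leq R$, Taylor's formula reads
\[
\phi(z)=\alpha+\beta z+\E_b\bigl(2R\phi''(-b)\rho(z+b)\bigr),
\]
with $\beta=\phi'(-R)$ and $\alpha=\phi(-R)+R\beta$. Moreover
\[
\alpha+\beta z=\E_b\Bigl((\beta+3\alpha b/R^2)\bigl(\rho(z+b)-\rho(-z-b)\bigr)\Bigr).
\]
Let $\frac12\leq|w|\leq1$, $u=w/|w|$ and $t\geq0$. Take $\phi(z)=e^{\ii tz/|w|}$ and use the symmetry of $b$. On $RB$ we obtain
\[
e^{\ii t\langle u,x\rangle}=\sum_\pm\E_b\bigl(G^\pm_{t,|w|}(b)\,\rho(\langle\pm w,x\rangle+b)\bigr),
\qquad|G^\pm_{t,|w|}|\leq\frac{8(1+Rt)^2}{R}.
\]
The probability $p_m=\P\{\frac12\leq|w|\leq1\}$ is positive and tends to $1/2$, so it is bounded below. Let $\Lambda_0$ be the image of $\Lambda$ under $\xi\mapsto|\xi|$, and set
\[
G(w,b)=\frac{\one\{\frac12\leq|w|\leq1\}}{p_m}\sum_\pm\int h(\pm tu)\,G^\pm_{t,|w|}(b)\,d\Lambda_0(t).
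\]
The direction $u$ is uniform and independent of $|w|$. Cauchy--Schwarz in $t$ therefore gives the bound on $\E|G|^2$. Fubini's theorem and the symmetry of $w$ give the representation.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sample}]
Put
\[
\psi_x(w,b)=\frac{\one\{|w|\leq1\}\,\rho(\langle w,x\rangle+b)}{2R},\qquad Z=\int\psi_x\,d\mu(x).
\]
For $x\in RB$, the function $\psi_x$ takes values in $[0,1]$ and is $1/(2R)$-Lipschitz in $x$. Apply Lemma~\ref{lem:rep} to $h=\hat\mu$ and the uniform probability measure on $\{|\xi|=t\}$, and integrate against $\mu$. This yields $A_\mu(t)=2R\,\E(GZ)$, and hence
\begin{equation}\label{eq:AZ}
A_\mu(t)\leq C_0(1+Rt)^4\,\E Z^2.
\end{equation}

We bound $\E Z^2$ by Maurey's empirical method, in the manner of \cite{sfbl,rv}. Let $s$ run through the numbers $2^{-1},2^{-2},\ldots$ that are at least $1/n$. Take an $(Rs/2)$-net of $RB$ with at most $(5n)^m$ points. Let $\mathcal F_s$ consist of all averages of $k_s=\lceil32s^{-2}\ln(8n)\rceil$ functions $\pm\psi_y$, with $y$ in the net. Then $\ln\#\mathcal F_s\leq C_0s^{-2}m\ln^2n$. Put
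\[
q_s=\bigl(\ln\#\mathcal F_s+\ln(n/\delta)\bigr)/n.
\]
By a union bound, with probability at least $1-\delta$ the following holds for all $s$ and all $\Phi\in\mathcal F_s$:
\begin{equation}\label{eq:event}
\max_j|\Phi(w_j,b_j)|\leq s/2\quad\Longrightarrow\quad\P_{w,b}\{|\Phi|>s/2\}\leq q_s.
\end{equation}

Fix a layer with this property and a measure $\mu$ as in the statement, so that $Z(w_j,b_j)=0$ for all $j$. Draw $k_s$ independent points from $|\mu|$, attach the signs of $\mu$, and round the points to the net. This gives a random $\Phi\in\mathcal F_s$. Rounding costs at most $s/4$. By Hoeffding's inequality, at each fixed $(w,b)$ the event $|\Phi-Z|>s/2$ has probability at most $2e^{-k_ss^2/32}\leq1/(4n)$.

Thus the hypothesis of \eqref{eq:event} holds with probability at least $3/4$. By Markov's inequality, so does the bound $\P_{w,b}\{|\Phi-Z|>s/2\}\leq1/n$. Some $\Phi$ satisfies both, and therefore $\P_{w,b}\{|Z|>s\}\leq q_s+1/n$. Since $|Z|\leq1$,
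\[
\E Z^2\leq\frac{4}{n^2}+\sum_s4s^2\Bigl(q_s+\frac1n\Bigr)\leq C_0\,\frac{m\ln^3n+\ln(1/\delta)}{n}.
\]
Now use \eqref{eq:AZ}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:J}]
Let $\phi_l=l\pi/k$. Let $H$ be the symmetric $k\times k$ matrix with $H_{ll}=\cos\phi_l$ and $H_{0l}=H_{l0}=k^{-1/2}\sin\phi_l$ for $1\leq l<k$, and with all other entries zero. Comparing residues and polynomial parts shows that the Chebyshev polynomials satisfy
\[
\frac{T_k(y)}{U_{k-1}(y)}=y-\frac1k\sum_{l=1}^{k-1}\frac{\sin^2\phi_l}{y-\cos\phi_l}.
\]
By the Schur complement formula, $\det(yI-H)=2^{1-k}T_k(y)$. So $H$ has eigenvalues $\cos\phi_{l-1/2}$, $1\leq l\leq k$.

For $L>0$ put $J=I+\frac L2(I+H)$ and $z(\phi)=1+\frac L2(1+\cos\phi)$. The eigenvalues of $J$ are $z(\phi_{l-1/2})>1$. Also $z_l=z(\phi_l)$ and $J_{0l}^2=(z_l-1)(L+1-z_l)/k$. The sum defining $v$ is a Riemann sum in $\phi$, so as $k\to\infty$,
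\[
v\to\frac{L+1}{2}-\frac1\pi\int_1^{L+1}\sqrt{\frac{L+1-z}{z}}\,dz
=\frac1\pi\int_0^1\sqrt{\frac{L+1-z}{z}}\,dz.
\]
This limit is positive and at most $\frac2\pi\sqrt{L+1}$.

The function $F(\phi)=S(z(\phi))$, with $F(\pi)=0$, belongs to $C^1[0,\pi]$. Indeed, $S'$ has only a logarithmic singularity at $1$, and $z'(\pi)=0$. We have
\[
S(J)-S(J')=\frac{F(0)+F(\pi)}{2}+\sum_{l=1}^k\Bigl(F(\phi_{l-1/2})-\frac{F(\phi_{l-1})+F(\phi_l)}{2}\Bigr).
\]
The summands are uniformly $o(1/k)$, so $S(J)-S(J')\to\frac12S(L+1)$. Finally, $S(z)=\ln(e\sqrt z/2)+o(1)$ as $z\to\infty$. Therefore
\[
\limsup_{L\to\infty}\lim_{k\to\infty}\kappa(J)^2\leq\frac{e^2}{16}\cdot\frac4\pi\cdot\frac2e=\frac{e}{2\pi}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:coupling}]
\emph{The pair.} We use the pretty good measurement. Write $\nu_x=\nu(\{x\})$ and $M=\Gamma(\nu)^{1/2}$. This operator is injective, has dense range, and satisfies $\|M\|_2=1$. Since $0\leq\nu_x\Gamma_x\leq M^2$, the form $(M\phi,M\psi)\mapsto\nu_x\langle\phi,\Gamma_x\psi\rangle$ defines a bounded operator $F_x\geq0$. It satisfies $MF_xM=\nu_x\Gamma_x$, and $\sum_xF_x=I$. Set
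\[
\P\{X=x,\ Y=y\}=\tr(MF_xMF_y)=\nu_x\tr(\Gamma_xF_y).
\]
These numbers are nonnegative and symmetric in $x,y$, and their sum over $y$ is $\nu_x$. Moreover
\[
\E\,h(X)g(Y)=\tr\Bigl(\Gamma(h\nu)\sum_yg(y)F_y\Bigr).
\]
By Cauchy--Schwarz, the sum over $y$ has operator norm at most $\max|g|$. This proves the second assertion.

\emph{Reduction to a commutator.} Fix a coordinate $i$. We show that $\E(X_i-Y_i)^2\leq v$. For $a\in\R^k$ write $Q_a=\sum_la_lQ_{i,l}$ and $P_a=\sum_la_lP_{i,l}$. If $A$ is any of these operators, its law in $\Gamma(\nu)$ has a finite second moment, which equals $\|AM\|_2^2$. We may thus define Hilbert--Schmidt operators $A^\pm=AM\pm(AM)^*$. They satisfy
\begin{equation}\label{eq:para}
\|A^+\|_2^2+\|A^-\|_2^2=4\|AM\|_2^2.
\end{equation}
Put $W(a)=\|Q_a^-\|_2^2$, which is twice the Wigner--Yanase skew information.

Let $a_0=1$, so that $Q_a$ has law $N(x_i,J[a]/2)$ in $\Gamma_x$. Put $F=\sum_yy_iF_y$ and $A_t=Q_a\one_{[-t,t]}(Q_a)$. Expanding $\|M^{1/2}(F-A_t)M^{1/2}\|_2^2\geq0$ gives
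\[
\E X_iY_i=\tr(MFMF)\geq2\tr(MFMA_t)-\|A_tM\|_2^2+\tfrac12\|A_tM-MA_t\|_2^2.
\]
As $t\to\infty$, we have $\tr(MFMA_t)=\sum_x\nu_xx_i\tr(\Gamma_xA_t)\to\E X_i^2$. Also $A_tM\to Q_aM$ in Hilbert--Schmidt norm, and $\|Q_aM\|_2^2=\E X_i^2+J[a]/2$. Hence
\begin{equation}\label{eq:mse}
\E(X_i-Y_i)^2=2\E X_i^2-2\E X_iY_i\leq J[a]-W(a).
\end{equation}

\emph{A lower bound for $W$ that does not depend on $\nu$.} Let $M(p,p')$ be the kernel of $M$, and let $a,c\in\R^k$ be arbitrary. With $p_i=(p_{i,l})_l$, the kernels of $Q_a^\mp$ and $P_c^\pm$ are
\[
\ii\langle a,\nabla_{p_i}\pm\nabla_{p'_i}\rangle M(p,p')
\qquad\text{and}\qquad
\langle c,p_i\pm p'_i\rangle M(p,p').
\]
Both are square integrable. The derivative in the first expression sends the linear function in the second to $2\langle a,c\rangle$. Integrating by parts against $|M(p,p')|^2$, as in Heisenberg's inequality, we obtain
\[
|\langle a,c\rangle|\leq\|Q_a^\mp\|_2\,\|P_c^\pm\|_2
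\]
(compare \cite{luo}). Now let $a'\in\R^k$ have $a'_0=0$. The laws of $Q_{a'}$ and $P_c$ in $\Gamma_x$ do not depend on $x$, so \eqref{eq:para} gives
\[
\|Q_{a'}^+\|_2^2=2J[a']-W(a'),\qquad\|P_c^+\|_2^2+\|P_c^-\|_2^2=2|c|^2.
\]
For $c=a+a'$ it follows that
\begin{align*}
|c|^2&\leq\|Q_a^-\|_2\|P_c^+\|_2+\|Q_{a'}^+\|_2\|P_c^-\|_2\\
&\leq\sqrt2\,|c|\,\bigl(W(a)+2J[a']-W(a')\bigr)^{1/2}.
\end{align*}
Therefore
\begin{equation}\label{eq:step}
W(a)-W(a')\geq\tfrac12|a+a'|^2-2J[a'].
\end{equation}

We telescope this inequality. Put $\theta_l=(\sqrt{z_l}-\sqrt{z_l-1})^2\in(0,1)$, so that
\[
(1+\theta_l)^2=4z_l\theta_l,\qquad\tfrac12(1+\theta_l)=z_l-\sqrt{z_l(z_l-1)}.
\]
Let $\Theta=\diag(0,\theta_1,\ldots,\theta_{k-1})$ and $a_0=1$. Apply \eqref{eq:step} to the pairs $(\Theta^ja,\Theta^{j+1}a)$, sum over $j\geq0$, and use $W\geq0$. The result is
\[
W(a)\geq\frac12+\sum_{l\geq1}a_l^2\,\frac{\frac12(1+\theta_l)^2-2z_l\theta_l^2}{1-\theta_l^2}
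=\frac12+\sum_{l\geq1}a_l^2\,\frac{1+\theta_l}{2}.
\]
Inserting this in \eqref{eq:mse} yields
\[
\E(X_i-Y_i)^2\leq J_{00}-\frac12+\sum_{l\geq1}\Bigl(2J_{0l}a_l+a_l^2\sqrt{z_l(z_l-1)}\Bigr).
\]
For $a_l=-J_{0l}/\sqrt{z_l(z_l-1)}$, the right side equals $v$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:trace}]
We cut down to typical subspaces, a standard device in channel coding \cite{winter}. Regard the Hilbert space as the tensor product of $L_2(\R^m)$, in the variables $\mathbf p=(p_{i,0})_i$, with $L_2(\R^{k-1})^{\otimes m}$. Write $\mathbf P=(P_{i,0})_i$, $\mathbf Q=(Q_{i,0})_i$ and $K^+=K+\sqrt{mJ_{00}}\,B$. Define four projections:
\begin{itemize}
\item $\Pi_1$ is the spectral projection of $\Gamma$ for the eigenvalues at most $e^{-m(S(J)-\eta)}$;
\item $\Pi_2=\one_{\Omega B}(\mathbf P)$ and $\Pi_3=\one_{K^+}(\mathbf Q)$;
\item $\Pi_4=I\otimes\Pi'$, where $\Pi'$ is the spectral projection of $\gamma_{J'}^{\otimes m}$ for the eigenvalues at least $e^{-m(S(J')+\eta)}$.
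\end{itemize}
Note that $\rank\Pi'\leq e^{m(S(J')+\eta)}$.

The law of $-\ln\Gamma$ in $\Gamma$ is that of a sum of $m$ iid variables with mean $S(J)$ and exponential tails. The same is true of $\gamma_{J'}^{\otimes m}$, with mean $S(J')$, and this state is the partial trace of every $\Gamma_x$. In $\Gamma_x$, the laws of $\mathbf P$ and $\mathbf Q$ are $N(0,I/2)$ and $N(x,J_{00}I/2)$. So Chernoff's bound gives $c_1=c_1(J,\eta)>0$ such that
\[
\tr\bigl(\Gamma_x(I-\Pi)\bigr)\leq e^{-2c_1m}
\qquad\text{for }x\in K,\quad\Pi\in\{U_x\Pi_1U_x^*,\Pi_2,\Pi_3,\Pi_4\}.
\]
For each of these projections,
\[
\|\Gamma_x(I-\Pi)\|_1=\|(I-\Pi)\Gamma_x\|_1\leq\|(I-\Pi)\Gamma_x^{1/2}\|_2\leq e^{-c_1m}.
\]
Put $T=\Pi_2\Pi_1\Gamma\Pi_2$ and $E=\Pi_4\Pi_3\Pi_2$. Since $\Pi_2$ commutes with $U_x$,
\[
EU_xTU_x^*=\Pi_4\Pi_3\Pi_2\,(U_x\Pi_1U_x^*)\,\Gamma_x\,\Pi_2.
\]
Remove the five projections one at a time, always taking one adjacent to $\Gamma_x$. This shows that $\|\Gamma_x-EU_xTU_x^*\|_1\leq5e^{-c_1m}$. Consequently
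\[
\|\Gamma(\lambda)\|_1\leq\|E\|_2\,\Bigl\|\int U_xTU_x^*\,d\lambda(x)\Bigr\|_2+5e^{-c_1m}.
\]
By Plancherel's theorem, $\|E\|_2^2=(2\pi)^{-m}|K^+|\,|\Omega B|\rank\Pi'$. The integral has kernel $T(p,p')\hat\lambda(\mathbf p-\mathbf p')$. The kernel of $T$ vanishes unless $|\mathbf p|,|\mathbf p'|\leq\Omega$, and $\|T\|_2^2\leq\|\Pi_1\Gamma\|_2^2\leq e^{-m(S(J)-\eta)}$. The lemma follows if we let $\Lambda$ be the image of $e^{m(S(J)-\eta)}|T(p,p')|^2\,dp\,dp'$ under $(p,p')\mapsto\mathbf p-\mathbf p'$.
\end{proof}

\subsection{Theorem \ref{thm:linear}}

We take $\ell=1$, so that $\epsilon=r$.

\begin{proof}[Proof of (a)]
Assume $|K|>0$, and put $r'=(1+1/m)r$. We first place many balls of radius $r'$ with little overlap. Draw $\lceil(8r)^m/|rB|\rceil$ independent uniform points in the torus $\R^m/(8r\mathbb Z)^m$. A ball of radius $(1+2/m)r$ contains on average at most $2e^2<15$ of them. For $q=\lceil111+m\ln(8m^2)\rceil$, the probability that it contains $q$ or more is at most $(15e/q)^q\leq e^{-q}$.

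The grid of spacing $r/m^2$ has $(8m^2)^m$ points and is an $(r/m)$-net of the torus. A union bound over this grid gives a periodic set, with at least $1/|rB|$ points per unit volume, of which every closed ball of radius $r'$ contains at most $q$ points. By averaging, some translate of this set has $M\geq\V_0$ points $y_1,\ldots,y_M$ in $K$.

Let $f_j(x)=\rho(r'-|x-y_j|)$. Each $f_j$ is $1$-Lipschitz. For $s\in\{\pm1\}^M$, the function $q^{-1}\sum_js_jf_j$ is also $1$-Lipschitz, and it is bounded by $2r$. The random matrix $A_{ij}=(\mathcal Tf_j)(y_i)$ has rank at most $N$. By accuracy, for each $i$ and each $s$, each of the inequalities
\[
A_{ii}\geq r/m,\qquad\|As\|_\infty\leq3qr
\]
fails with probability at most $1/10$. Since $\frac15+\frac8{15}<1$, Markov's inequality gives a realization in which the first holds for at least half of the indices $i$, and the second fails for a fraction less than $3/16$ of the vectors $s$.

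By the Paley--Zygmund inequality, $|\langle a,s\rangle|\geq|a|/2$ for at least $3/16$ of the vectors $s$, whatever $a\in\R^M$ is. So every row of $A$ has Euclidean norm at most $6qr$. Let $A'$ be the principal submatrix on the $M'\geq M/2$ good indices. Then
\[
M'r/m\leq\tr A'\leq\sqrt N\,\|A'\|_2\leq6qr\sqrt{NM'}.
\]
Hence $N\geq M/(72m^2q^2)\geq\V_0/(C_0m^5)$.
\end{proof}

\begin{proof}[Proof of (b)]
Here we follow the scheme of \cite{ss}: extend, smooth, and sample. Fix $x_0\in K$ and let $\zeta=f(x_0)$. On $K+rB$, let $\tilde f$ be $f-\zeta$ composed with the nearest point projection onto $K$. Elsewhere let $\tilde f=0$. This function depends linearly on $f$, is $1$-Lipschitz on $K+rB$, and is bounded by $2R$.

Fix a smooth $\chi:\R\to[0,1]$ that is $0$ on $(-\infty,2]$ and $1$ on $[3,\infty)$. Let $\phi$ be the probability density proportional to $\chi(m(1-|x|^2/r^2))$. It is supported in $(1-1/m)rB$, so $g=\tilde f*\phi$ satisfies $\|f-\zeta-g\|_K\leq r-r/m$. Since $(1-3/m)^{m/2}\geq1/8$, we have $\phi\leq8/|rB|$ and $|\Delta\phi|\leq C_0(m/r)^2/|rB|$.

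Apply Lemma~\ref{lem:rep} with $d\Lambda=(2\pi)^{-m}\hat\phi^2\,d\xi$, and with $h$ the Fourier transform of $\tilde f$ divided by $\hat\phi$. By Plancherel's theorem,
\[
I_\Lambda\leq\frac{C_0(mR/r)^4}{|rB|},\qquad\int|h|^2d\Lambda\leq4R^2|K+rB|.
\]
Taking real parts, we obtain a real $G$, linear in $f$, that represents $g$ and has $\E G^2\leq C_0(mR/r)^4\V_1$. Put $G_j=G(w_j,b_j)$ and $a_j=G_j/n$. Let $s_j$ be independent random signs. Symmetrization and the contraction principle \cite[Thm~4.12]{lt} each cost a factor $2$, so
\[
\E\|\zeta+g-N_n\|_K\leq\frac4n\,\E\max_{x\in RB}\Bigl|\sum_js_j|G_j|(\langle w_j,x\rangle+b_j)\Bigr|
\leq8R\sqrt{\frac{\E G^2}{n}}.
\]
For the stated $n$ this is at most $r/(10m)$, and Markov's inequality finishes the proof.
\end{proof}

\subsection{Theorems \ref{thm:packing} and \ref{thm:widths}}

\begin{proof}[Proof of Theorem~\ref{thm:packing}]
Let $\ell=1$, $r'>r$ and $0<\Delta<\Delta_m$. Averaging over the translates of a periodic packing of density at least $\Delta$ gives $M\geq\Delta|K|/|r'B|$ points of $K$ at mutual distances at least $2r'$. Every assignment of values $\pm r'$ to these points extends to a $1$-Lipschitz function. So the restriction of the subspace to these points meets every open orthant of $\R^M$. Then no nonzero vector is orthogonal to this restriction, and $N\geq M$. Let $r'\downarrow r$ and $\Delta\uparrow\Delta_m$.
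\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:widths}]
The bound on $\lambda_n$ is Theorem~\ref{thm:linear}(a). For $d_n$, fix $\kappa'\in(\kappa_0,\kappa)$ and take $C,c$ from the Main Theorem for $\kappa'$. Choose $a\geq2$ with $\kappa'(a+2+2C)<\kappa a$. Tile $\R^m$ by cubes of side $ar$, and enlarge each to the concentric cube of side $(a+2)r$.

For large $m$, an enlarged cube has circumradius at most $e^{cm}r$. By the Main Theorem, it carries a space of continuous functions of dimension at most
\[
2+\bigl(\kappa'(a+2+2C)\bigr)^m/V_m\leq(\kappa a)^m/V_m
\]
that approximates every $1$-Lipschitz function on it within $r$. Multiply these spaces by a continuous partition of unity subordinate to the enlarged cubes, and add up those whose cube meets $K$. Lipschitz functions on $K$ extend to $\R^m$ with the same constant, so the sum approximates each $1$-Lipschitz function on $K$ within $r$.

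As $r\downarrow0$, at most $(|K|+o(1))/(ar)^m$ enlarged cubes meet $K$. The sum therefore has dimension at most $(1+o(1))\kappa^m|K|/(V_mr^m)$, which is the claim.
\end{proof}

\end{document}
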